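\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs,enumitem,hyperref}

\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Zad}{\mathbb{Z}_{ad}}
\newcommand{\ZadH}{\mathbb{Z}_{ad,H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Nonlocal semilinear optimal control: convergence and error analysis uniformly in the kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a control--constrained optimal control problem for a nonlocal semilinear elliptic equation on a Lipschitz polytope in dimension $n\ge2$. The operator is any normalized rotation--invariant L\'evy operator. The nonlinearity is any continuous nondecreasing function of the state that vanishes at zero. The cost satisfies a Lipschitz condition and need not be convex. Controls are piecewise constant on a mesh of size $H$, and states are piecewise linear on a mesh of size $h$. We prove that, as $H\to0$ and $h/H\to0$, the discrete optimal values converge and the discrete optimal controls become optimal, uniformly in the operator, the nonlinearity, and the regularization parameter $\alpha\in[0,1]$. No second order condition is assumed. The uniform rate in $H$ is logarithmic, and it cannot be algebraic. Uniform convergence fails for every fixed integer ratio $H/h$, already for fractional Laplacians; this includes the usual scheme on one mesh. For bounded forcing terms of bounded variation, the energy error for the state equation is $O(h^{1/2})$, uniformly in the operator and the nonlinearity. For smooth data and $H/h$ large enough, local solutions with quadratic growth are approximated with order $H^{1/2}$, uniformly in the operator.
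\end{abstract}

\begin{keywords}
optimal control problem, nonlocal diffusion, L\'evy operators, integral fractional Laplacian, finite elements, asymptotic compatibility, a priori error estimates.
\end{keywords}

\begin{AMS}
35R11, 49J20, 49J45, 49M25, 65N15, 65N30.
\end{AMS}

\section{Introduction}
The subject of this paper is the discretization of a distributed optimal control problem for a \emph{nonlocal} and \emph{semilinear} partial differential equation (PDE), with error bounds that do not depend on the nonlocal operator. Let $\Omega\subset\R^n$, $n\ge2$, be an open and bounded Lipschitz polytope. Given $L:\Omega\times\R\to\R$ and $\alpha\in[0,1]$, set
\begin{equation}\label{eq:cost}
J(u,z):=\int_\Omega L(x,u(x))\dd x+\frac\alpha2\int_\Omega|z(x)|^2\dd x .
\end{equation}
The \emph{nonlocal semilinear optimal control problem} is to minimize $J(u,z)$ under the \emph{state equation}
\begin{equation}\label{eq:state}
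\LL u+a(u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,
\end{equation}
and the \emph{control constraints} $\fa\le z\le\fb$, where $\fa<\fb$ are real numbers. The function $a$ is monotone; the hypotheses on $a$ and $L$ are listed in section~\ref{sec:ass}.

The operator in \eqref{eq:state} is
\begin{equation}\label{eq:operator}
\LL v(x)=-\sigma\Delta v(x)+\frac12\int_{\R^n}\bigl(2v(x)-v(x+y)-v(x-y)\bigr)\,\nu(\mathrm dy),
\end{equation}
where $\sigma\ge0$ and the \emph{kernel} $\nu$ is a nonnegative rotation--invariant measure on $\R^n\setminus\{0\}$. The strength of $\LL$ at the length scale $r>0$ is measured by
\begin{equation}\label{eq:Psi}
\Psi(r):=\sigma r^{-2}+\int_{\R^n}\min\{1,|y|^2r^{-2}\}\,\nu(\mathrm dy),
\end{equation}
and we only ask that $\Psi(1)$ be of order one. This class contains the integral fractional Laplacians $(-\Delta)^s$ for all $s\in(0,1)$, with $\Psi(r)\simeq r^{-2s}$. It also contains the Laplacian, the nonlocal diffusion models with integrable radial kernels and any horizon, and kernels of order zero such as $|y|^{-n}\one_{\{|y|<1\}}$.

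For $\LL=(-\Delta)^s$, the numerical analysis of this problem was initiated by Ot\'arola \cite{O1}, after the linear--quadratic studies \cite{DG,DGO}. The scheme of \cite{O1} uses piecewise constant controls and piecewise linear states on the same mesh. Its convergence is shown for data of class $C^2$, assuming that the discrete states are uniformly bounded. Error estimates follow from a second order condition when $\Omega$ is smooth and convex, $n\in\{2,3\}$, and $s>n/4$. Lipschitz polytopes and sparse controls are treated in \cite{O2,BFOQ}, and maximum norm estimates for the Ritz projection in \cite{LW}. In these works the operator is fixed. The same is true of the error analyses for the state equation in \cite{AB,BLN}, which concern operators of positive order, and in \cite{HJSS}, which gives a logarithmic rate for the one--dimensional logarithmic Laplacian.

In applications the order, the horizon, and the shape of the kernel are modeling parameters, and a scheme should remain reliable when they vary or degenerate. This is the \emph{asymptotic compatibility} of Tian and Du \cite{TD}. It has been established for a linear--quadratic peridynamic control problem in \cite{MSS}, and rates that are uniform in the horizon are derived for variational problems in \cite{HST}. The stability of semilinear equations under convergence of L\'evy symbols is studied in \cite{KRS}. We know of no earlier error bound for a nonconvex control problem that is uniform in the kernel.

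The obstacle is a loss of compactness. The convergence proof in \cite{O1} uses that weakly convergent controls produce strongly convergent states. This is false for integrable kernels, and it degenerates as $s\downarrow0$. Oscillations of the control below the mesh size then reach the state, and a nonconvex cost can profit from them. We show that uniform convergence holds nevertheless, provided that the control mesh, of size $H$, is coarser than the state mesh, of size $h$. Write $j$ and $j_h$ for the continuous and discrete reduced costs. Under the assumptions (K), (A), and (B) of section~\ref{sec:ass}, our results are as follows.

\begin{enumerate}[label=(\roman*)]
\item \emph{Uniform convergence:} Every global discrete solution $\bar z_h$ satisfies
\[
|j_h(\bar z_h)-\inf j|+|j(\bar z_h)-\inf j|\le C\bigl(|\log H|^{-1/5}+(h/H)^{1/2}\bigr),
\]
with $C$ independent of $\sigma$, $\nu$, $a$, and $\alpha$ (Theorem~\ref{thm:main}). This is our main result. It requires no differentiability, no growth condition on $a$, no optimality condition, and not even the existence of an optimal control. It implies the asymptotic compatibility of the optimal values (Corollary~\ref{cor:AC}).

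\item \emph{Counterexamples:} On a cube, and for each fixed integer ratio $H/h$, there is a smooth problem with $\LL=(-\Delta)^s$ whose discretization error is of order one for $e^{-c/s}\le h\le c$. For a suitable integrable kernel the scheme does not converge at all (Theorem~\ref{thm:ratio}). The term $|\log H|^{-1/5}$ in (i) cannot be replaced by $o(|\log H|^{-2})$ (Theorem~\ref{thm:log}), and rotation invariance cannot be replaced by symmetry (Remark~\ref{rem:iso}).

\item \emph{Semilinear PDEs:} For a bounded forcing term of bounded variation, the finite element error in the energy norm is at most $Ch^{1/2}$, with $C$ independent of $\sigma$, $\nu$, and $a$ (Theorem~\ref{thm:fem}).

\item \emph{Error estimates:} Let $a$ and $L$ be smooth in the sense of (C), and let $\bar z$ be a local solution with quadratic growth. If $H$ is small and $H/h$ or $\Psi(h)$ exceeds a fixed constant, then the errors in the control and the state are $O(H^{1/2})$ and the error in the cost is $O(H)$ (Theorem~\ref{thm:rate}). The operator affects the constants only through the quadratic growth condition. No bound on the discrete states is assumed.
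\end{enumerate}

The main step towards (i) is Theorem~\ref{thm:approx}: every control is matched, up to a uniformly small cost, by a piecewise constant one. If $\Psi(H)$ is large, local averaging does this. Otherwise, there is a wide range of scales on which the kernel has almost no mass. We show that the jumps below this range can be discarded at almost no cost, and we move the fine oscillations of the state into the range.

Several tools are borrowed. The convexity inequality that discards the short jumps is a localized form of one by Brezis and Strauss \cite{BS}; compare also the entropy inequalities of \cite{Ali}. The relocation of oscillations is a chattering construction \cite{Wa}. Regularity by comparison of a minimizer with its translates is due to Savar\'e \cite{Sa} and was developed for fractional operators in \cite{BN,BLN}. The geometric part of Lemma~\ref{lem:layer} is akin to the perimeter bounds for sets with a cone property in \cite{BCLM}.

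Section~\ref{sec:not} fixes the notation. Sections~\ref{sec:state} and~\ref{sec:ocp} treat the state equation and the control problem. Sections~\ref{sec:fem}, \ref{sec:femcost}, and~\ref{sec:femocp} discretize the state equation, the cost, and the control problem. Section~\ref{sec:ex} contains the counterexamples.

\section{Notation and preliminaries}\label{sec:not}
Functions defined on a subset of $\R^n$ are extended by zero. We write $\|\cdot\|_q$ for the norm of $L^q(\R^n)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\R^n)$. We set
\[
\tau_yv:=v(\cdot-y),\qquad \delta_yv:=v-\tau_yv,\qquad \omega_q(v,r):=\sup_{|y|\le r}\|\delta_yv\|_q ,
\]
and $\Omega_r:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$. By $\rho_r=r^{-n}\rho(\cdot/r)$ we denote a standard nonnegative mollifier supported in the ball $B_r$.

The relation $\mathsf a\lesssim\mathsf b$ means $\mathsf a\le C\mathsf b$, and $\simeq$ means that both inequalities hold. Unless we say otherwise, $C$ depends only on $n$, $\Omega$, $\fa$, $\fb$, the numbers $\Lambda$ and $M$ below, and the regularity constants of the meshes. \emph{It does not depend on $\sigma$, $\nu$, $a$, $\alpha$, $h$, or $H$.} For instance, $|\Omega\setminus\Omega_r|\lesssim r$.

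\subsection{Assumptions}\label{sec:ass}
Fix $\Lambda\ge2$. The following conditions are in force throughout.
\begin{enumerate}
\item[(K)] $\sigma\ge0$, $\nu$ is rotation invariant, and $\Lambda^{-1}\le\Psi(1)\le\Lambda$.
\item[(A)] $a:\R\to\R$ is continuous and nondecreasing, and $a(0)=0$.
\item[(B)] For $x,x'\in\Omega$ and $t,t'\in\R$, we have $|L(x,0)|\le\Lambda$ and
\[
|L(x,t)-L(x',t')|\le\Lambda(1+|t|+|t'|)(|x-x'|+|t-t'|).
\]
\end{enumerate}
We take $\Lambda$ so large, in terms of $n$, that all fractional Laplacians satisfy (K). The next condition is used only where it is stated.
\begin{enumerate}
\item[(C)] $a\in C^2(\R)$, and $L_u:=\partial L/\partial u$ exists and is Lipschitz on $\Omega\times\R$.
\end{enumerate}
Under (C), constants may also depend on the Lipschitz constant of $L_u$ and on the $C^2$ norm of $a$ on a fixed bounded interval. Tracking costs $\frac12(u-u_d)^2$ with Lipschitz $u_d$ satisfy the conditions on $L$ for a suitable $\Lambda$.

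\subsection{Function spaces}
The symbol of $\LL$ is $\psi(\xi)=\sigma|\xi|^2+\int(1-\cos\xi\cdot y)\,\nu(\mathrm dy)$. With the unitary Fourier transform, its bilinear form is
\begin{equation}\label{eq:form}
\A(v,w):=\sigma(\nabla v,\nabla w)+\frac12\int_{\R^n}(\delta_yv,\delta_yw)\,\nu(\mathrm dy)=\int_{\R^n}\psi\,\hat v\,\overline{\hat w}\dd\xi ,
\end{equation}
and $\|v\|_\A^2:=\A(v,v)$. Let $\mathfrak s(t)$ be the mean of $\cos(te_1)$ over the unit vectors $e=(e_1,\dots,e_n)$. Since $n\ge2$,
\begin{equation}\label{eq:sphere}
1-\mathfrak s(t)\simeq\min\{1,t^2\},\qquad|\mathfrak s(t)|\lesssim t^{-1/2},\qquad t>0 .
\end{equation}
By rotation invariance, $\cos\xi\cdot y$ may be replaced by $\mathfrak s(|\xi||y|)$ in the symbol. Hence $\psi(\xi)\simeq\Psi(1/|\xi|)$. The function $\Psi$ is nonincreasing and $r^2\Psi(r)$ is nondecreasing. With $m_r(\xi):=\min\{1,r^2|\xi|^2\}$, this gives
\begin{equation}\label{eq:symbol}
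\Psi(r)\,m_r(\xi)\lesssim\psi(\xi)\lesssim\Psi(r)(1+r^2|\xi|^2),\qquad r>0,
\end{equation}
and therefore
\begin{equation}\label{eq:two}
\Psi(r)\,\omega_2(v,r)^2\lesssim\|v\|_\A^2\lesssim\Psi(r)\bigl(\|v\|_2^2+r^2\|\nabla v\|_2^2\bigr).
\end{equation}
These constants depend only on $n$ and do not use the bounds on $\Psi(1)$. Suppose that $v$ vanishes at distance greater than one from $\Omega$. For $|y|=r=\operatorname{diam}\Omega+3$, the functions $v$ and $\tau_yv$ have disjoint supports, and $\Psi(r)\ge r^{-2}\Psi(1)$. Thus \eqref{eq:two} yields the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|v\|_2\lesssim\|v\|_\A .
\end{equation}

For an open set $U$, let $\V(U)$ be the closure of $C_0^\infty(U)$ in the norm $\|\cdot\|_2+\|\cdot\|_\A$, and let $\V:=\V(\Omega)\supset H_0^1(\Omega)$. We use three standard properties of regular Dirichlet forms \cite[sections 1.4, 2.1, and 4.4]{FOT}. First, $\V(U)$ is invariant under composition with Lipschitz functions that vanish at zero. Second, its bounded elements form an algebra. Third,
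\begin{equation}\label{eq:ideal}
\phi\in\V(\R^n),\quad v\in\V(U),\quad 0\le\phi\le v\quad\Longrightarrow\quad\phi\in\V(U).
\end{equation}
Note also that $\|(v-t)_+\|_\A^2\le\A(v,(v-t)_+)$ for $t\ge0$, by \eqref{eq:form}.

\subsection{Meshes}
Let $0<h\le H\le\frac12$. The \emph{state mesh} $\T_h$ is a conforming shape--regular simplicial mesh of $\Omega$ with maximal diameter $h$. The space $\V_h\subset H^1_0(\Omega)$ consists of the continuous piecewise linear functions on $\T_h$ that vanish on $\partial\Omega$. The \emph{control mesh} $\T_H$ is a quasi--uniform simplicial mesh with maximal diameter $H$. The space $\mathbb Z_H$ consists of the piecewise constant functions on $\T_H$, and $\Pi_H$ is the $L^2(\Omega)$-projection onto it. The meshes need not be nested.

Jensen's inequality on each element gives
\begin{equation}\label{eq:proj}
\|v-\Pi_Hv\|_2\lesssim\omega_2(v,H),\qquad v\in L^2(\Omega).
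\end{equation}
If $v\in\mathbb Z_H$ and $\|v\|_\infty\lesssim1$, then
\begin{equation}\label{eq:inverse}
\omega_1(v,h)\lesssim\frac hH,\qquad\omega_2(v,h)^2\lesssim h+\frac hH\,\omega_2(v,3H)^2 .
\end{equation}
Indeed, $|T\setminus(T+y)|\lesssim hH^{n-1}$ for $T\in\T_H$ and $|y|\le h$, which gives the first bound. For the second, the complement of $\Omega\cap(\Omega+y)$ contributes $O(h)$. The remaining part is bounded by a multiple of $hH^{n-1}\sum|v_{|T}-v_{|T'}|^2$, where the sum runs over the pairs with $\operatorname{dist}(T,T')\le H$. This sum is at most $CH^{-2n}\int_{B_{3H}}\|\delta_{y}v\|_2^2\dd y$.

\section{The state equation}\label{sec:state}
In this section, $U$ is an open set contained in a translate of $\Omega$. For $g\in L^2(\R^n)$, let $G_Ug\in\V(U)$ solve $\A(G_Ug,v)=(g,v)$ for all $v\in\V(U)$, and set $w_U:=G_U\one_U$.

Let $X$ be the L\'evy process with $\mathbb E\,e^{i\xi\cdot X_t}=e^{-t\psi(\xi)}$, and let $Y_t$ be the closure of $\{X_{t'}:0\le t'\le t\}$. The form $\A$ on $\V(U)$ corresponds to the process killed upon leaving $U$ \cite[Theorems 4.4.2 and 4.4.3]{FOT}. By quasi--left continuity, the exit time is almost surely unchanged if the path is replaced by its closure. Hence, for bounded $g$ and a.e.\ $x\in\R^n$,
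\begin{equation}\label{eq:green}
G_Ug(x)=\mathbb E\int_0^\infty g(x+X_t)\,\one_{\{x+Y_t\subset U\}}\dd t .
\end{equation}
In particular, $G_U$ preserves positivity, $w_U$ increases with $U$, and
\begin{equation}\label{eq:domin}
|G_{U'}g-G_Ug|\le\|g\|_\infty(w_{U'}-w_U),\qquad U\subset U'.
\end{equation}

\begin{lemma}[boundary layer]\label{lem:layer}
We have $\|w_\Omega\|_\infty\lesssim1$ and $\|w_\Omega-w_{\Omega_r}\|_1\lesssim r$ for all $r>0$.
\end{lemma}
\begin{proof}
There are two steps.

\noindent\framebox{1} Let $d=\operatorname{diam}\Omega$, $\mathfrak t=\inf\{t:|X_t|>d\}$, and $|\xi|=1/d$. We bound $\mathbb E\,\mathfrak t$ as in \cite{Pr}. Dynkin's formula gives
\[
2\ge1-\mathbb E\cos(\xi\cdot X_{\mathfrak t\wedge t})=\psi(\xi)\,\mathbb E\int_0^{\mathfrak t\wedge t}\cos(\xi\cdot X_{t'})\dd t'\ge\tfrac12\psi(\xi)\,\mathbb E(\mathfrak t\wedge t).
\]
Thus $\mathbb E\,\mathfrak t\lesssim1$, by \eqref{eq:symbol} with $r=1$. For $t>\mathfrak t$, no translate of $Y_t$ lies in $\Omega$. So $w_\Omega\le\mathbb E\,\mathfrak t$, and by \eqref{eq:green} it remains to prove that
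\begin{equation}\label{eq:geom}
\bigl|\{x:\ x+Y\subset\Omega,\ x+Y\not\subset\Omega_r\}\bigr|\lesssim r
\end{equation}
for every compact set $Y\ni0$, with a constant independent of $Y$.

\noindent\framebox{2} Cover $\partial\Omega$ by finitely many Lipschitz charts with outward vertical directions $\mathbf e_i$. There are $c_0,t_0>0$ with the following property: if $r\le t_0$ and $x'\in\Omega\setminus\Omega_r$, then for some $i$ we have $x'+t\mathbf e_i\notin\Omega$ whenever $c_0r\le t\le t_0$. For $r>t_0$ the bound \eqref{eq:geom} is trivial. Otherwise, set
\[
F=\{x:x+Y\subset\Omega\},\qquad k_0=\lfloor t_0/(c_0r)\rfloor,\qquad F_i=F\setminus\bigcup_{k=1}^{k_0}(F-kc_0r\mathbf e_i).
\]
If $x$ belongs to the set in \eqref{eq:geom}, then $x+Y$ contains a point $x'\in\Omega\setminus\Omega_r$, and so $x\in F_i$ for some $i$. The sets $F_i+kc_0r\mathbf e_i$, $0\le k\le k_0$, are pairwise disjoint and lie within distance $t_0$ of $\Omega$. Hence $|F_i|\lesssim(k_0+1)^{-1}\lesssim r$.
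\end{proof}

Fix $M>0$. For $f\in L^\infty(U)$ with $\|f\|_\infty\le M$, we consider the problem
\begin{equation}\label{eq:weak}
u\in\V(U)\cap L^\infty(U):\qquad\A(u,v)+(a(u),v)=(f,v)\quad\forall v\in\V(U).
\end{equation}

\begin{proposition}[well--posedness]\label{pro:wp}
Problem \eqref{eq:weak} has a unique solution. It satisfies $\|a(u)\|_\infty\le M$ and $\|u\|_\infty+\|u\|_\A\lesssim1$.
\end{proposition}
\begin{proof}
Let $\tilde a$ be the truncation of $a$ at the levels $\pm(M+1)$. Minimizing the associated convex and coercive energy gives $u\in\V(U)$ that solves the equation with $\tilde a$ in place of $a$. If $a(t)>M$, then $t>0$ and $\|(u-t)_+\|_\A^2\le(f-\tilde a(u),(u-t)_+)\le0$, so $u\le t$. As $a$ is continuous, $a(u)\le M$. In the same way $a(u)\ge-M$. Hence $\tilde a(u)=a(u)$ and $u=G_U(f-a(u))$. The bounds follow from Lemma~\ref{lem:layer} and \eqref{eq:poincare}, and uniqueness follows from monotonicity.
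\end{proof}

\begin{theorem}[perturbation of the domain and the forcing term]\label{thm:pert}
Let $r>0$. For $i=1,2$, let $U_i\supset\Omega_r$ be open and contained in a translate of $\Omega$, and let $u_i$ solve \eqref{eq:weak} on $U_i$ with $\|f_i\|_\infty\le M$. Then
\begin{equation}\label{eq:pert}
\|u_1-u_2\|_1\lesssim r+\|f_1-f_2\|_1,\qquad
\|u_1-u_2\|_\A^2\le Cr+(f_1-f_2,u_1-u_2).
\end{equation}
\end{theorem}
\begin{proof}
Set $U=\Omega_r$, $g_i=f_i-a(u_i)$, $v_i=G_Ug_i$, and $e_i=u_i-v_i$. Then $e_i$ is $\A$-orthogonal to $\V(U)$. By \eqref{eq:domin}, $|e_i|\le R_i:=2M(w_{U_i}-w_U)$. Since $\|w_{U_i}\|_1\le\|w_\Omega\|_1$, Lemma~\ref{lem:layer} gives $\|R_i\|_1\lesssim r$. Consequently,
\[
\|e_i\|_1\lesssim r,\qquad\|e_i\|_\A^2=\A(u_i,e_i)=(g_i,e_i)\lesssim r .
\]
Write $u=u_1-u_2$, and define $f$, $g$, $v$, and $e$ likewise. By orthogonality and the monotonicity of $a$,
\[
\|u\|_\A^2=\|e\|_\A^2+(g,v)=\|e\|_\A^2-(g,e)+(g,u)\le Cr+(f,u).
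\]

For the first estimate, let $R=R_1+R_2+G_U|f|\ge0$. Then $\A(R,\phi)=(|f|,\phi)$ for all $\phi\in\V(U)$. The function $\phi=(u-R)_+$ satisfies $0\le\phi\le v_+$, so it belongs to $\V(U)$ by \eqref{eq:ideal}. Since $u_1>u_2$ where $\phi>0$,
\[
\|\phi\|_\A^2\le\A(u-R,\phi)=(f-|f|-a(u_1)+a(u_2),\phi)\le0 .
\]
Thus $u\le R$ and, by symmetry, $|u|\le R$. Finally, $\|G_U|f|\|_1=(|f|,w_U)\lesssim\|f\|_1$.
\end{proof}

Let $u$ solve \eqref{eq:weak} on $\Omega$. Then $\tau_yu$ solves it on $\Omega+y$ with forcing term $\tau_yf$. The choice $r=|y|$ gives
\begin{equation}\label{eq:transl}
\|\delta_yu\|_1\lesssim|y|+\|\delta_yf\|_1,\qquad\|\delta_yu\|_\A^2\le C|y|+(\delta_yf,\delta_yu).
\end{equation}

\section{The optimal control problem}\label{sec:ocp}
Let $\Zad:=\{z\in L^2(\Omega):\fa\le z\le\fb\}$ and $M=\max\{|\fa|,|\fb|\}$. For $z\in\Zad$, let $\cS z$ solve \eqref{eq:weak} with $U=\Omega$ and $f=z$. The reduced cost and the optimal value are
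\begin{equation}\label{eq:min}
j(z):=J(\cS z,z),\qquad\mathfrak j:=\inf\{j(z):z\in\Zad\}.
\end{equation}
We do not assume that the infimum is attained. Proposition~\ref{pro:wp} and (B) give $|j|\lesssim1$. Monotonicity gives
\begin{equation}\label{eq:stab}
\|\cS z-\cS z'\|_\A^2\le(z-z',\cS z-\cS z'),
\end{equation}
and hence $\|\cS z-\cS z'\|_\A+|j(z)-j(z')|\lesssim\|z-z'\|_2$.

\subsection{Approximation by piecewise constant controls}
Set $\ZadH:=\Zad\cap\mathbb Z_H$.

\begin{theorem}[uniform approximability]\label{thm:approx}
For every $z\in\Zad$ there is $z_H\in\ZadH$ such that
\begin{equation}\label{eq:approx}
j(z_H)\le j(z)+C\min\bigl\{|\log H|^{-1/5},\ \Psi(H)^{-1/2}\bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $u=\cS z$. The proof has five steps.

\noindent\framebox{1} \emph{Averaging.} Let $e=u-\cS\Pi_Hz$. By \eqref{eq:stab}, \eqref{eq:proj}, and \eqref{eq:two},
\[
\|e\|_\A^2\le(z,e-\Pi_He)\lesssim\omega_2(e,H)\lesssim\Psi(H)^{-1/2}\|e\|_\A .
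\]
As $\|\Pi_Hz\|_2\le\|z\|_2$, we obtain $j(\Pi_Hz)\le j(z)+C\Psi(H)^{-1/2}$.

To prove the logarithmic bound, we may assume that $H$ is small, because $|j|\lesssim1$. Define $\epsilon$ by $1/\epsilon=\lfloor(|\log H|/48)^{1/5}\rfloor$ and assume that $6\Lambda\epsilon^2\le1$. We must find $z_H$ with $j(z_H)\le j(z)+C\epsilon$. By the bound just proved, we may also assume that
\[
\Psi(H)\le\epsilon^{-2}.
\]

\noindent\framebox{2} \emph{A gap in the kernel.} Set $\theta=\epsilon^8$, $N=\epsilon^{-4}$, and $R_k=\theta^{3k}$. Then $|\log R_{N+1}|\le48\epsilon^{-5}\le|\log H|$, so $R_{N+1}\ge H$. For every $y$,
\[
\sum_{k=1}^N\one_{\{|y|\le R_k\}}\min\{1,|y|^2R_{k+1}^{-2}\}\le3\min\{1,|y|^2R_{N+1}^{-2}\},
\]
because at most one index satisfies $R_{k+1}<|y|\le R_k$ and the other nonzero terms form a geometric sum. Also, $\sum_{k=1}^NR_{k+1}^{-2}\le2R_{N+1}^{-2}$. Since $\Psi(R_{N+1})\le\epsilon^{-2}$, there is $k\in\{1,\dots,N\}$ with
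\[
\sigma R_{k+1}^{-2}+\int_{|y|\le R_k}\min\{1,|y|^2R_{k+1}^{-2}\}\,\nu(\mathrm dy)\le3\epsilon^2 .
\]
Put $R=R_k$ and $\ell_i=\theta^iR$ for $i=1,2,3$, so that $\ell_3=R_{k+1}\ge H$.

Split $\LL=\LL_0+\LL_1$. Here $\LL_1$ has the kernel $\nu_1=\one_{\{|y|>R\}}\nu$, and $\LL_0$ contains $-\sigma\Delta$ and the remaining jumps. Let $\A_i$ and $\Psi_i$ be the corresponding forms and functions \eqref{eq:Psi}. With $\lambda=\nu_1(\R^n)$ and $\KK v=\nu_1*v$, we have
\begin{equation}\label{eq:gap}
\Psi_0(\ell_3)\le3\epsilon^2,\qquad\LL_1v=\lambda v-\KK v,\qquad\lambda\le\Psi(R)\le\epsilon^{-2}.
\end{equation}
Moreover, $\Psi_1(1)\ge\Lambda^{-1}-3\epsilon^2\ge(2\Lambda)^{-1}$. Hence \eqref{eq:poincare} holds for $\A_1$ on $L^2(\Omega)$.

Let $P$ be the projection of $L^2(\R^n)$ onto the functions that are constant on the cubes of a grid of side $\ell_1$. By \eqref{eq:sphere}, the Fourier multiplier of $\KK$ is bounded by $C\lambda(R|\xi|)^{-1/2}$. For $|y|\le\sqrt n\,\ell_1$, that of $\delta_y$ is bounded by $C(\ell_1|\xi|)^{1/2}$. Their product is at most $C\lambda\theta^{1/2}\le C\epsilon^2$. The analog of \eqref{eq:proj} for $P$ and the self--adjointness of $P$ and $\KK$ give
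\begin{equation}\label{eq:meanfield}
\|(I-P)\KK v\|_2+\|\KK(I-P)v\|_2\lesssim\epsilon^2\|v\|_2,\qquad v\in L^2(\R^n).
\end{equation}

\noindent\framebox{3} \emph{Discarding the short jumps.} Let $D$ be the union of the grid cubes $Q\subset\Omega_{\ell_1}$. Then $|\Omega\setminus D|\lesssim\ell_1\le\theta$. Define
\[
\beta(t)=\lambda t+a(t),\qquad F=P\KK u,\qquad\zeta=\beta(u)-F .
\]
Up to the term $(I-P)\KK u$, the function $\zeta$ is the control that would produce $u$ if $\LL_0$ were absent. Note that $\|\zeta\|_\infty\lesssim\epsilon^{-2}$. We claim that every convex $\Phi:\R\to\R$ with Lipschitz constant at most $M+1$ satisfies
\begin{equation}\label{eq:entropy}
\int_D\Phi(\zeta)\dd x\le\int_D\Phi(z)\dd x+C\epsilon^2 .
\end{equation}

Let $\gamma$ be smooth, Lipschitz, bounded, and nondecreasing, let $\eta(t)=\int_0^t\gamma$, and let $0\le\phi\in C_0^\infty(\Omega)$. Since $\gamma(t')(t-t')\le\eta(t)-\eta(t')\le\gamma(t)(t-t')$, we have the pointwise inequality
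\[
\delta_yu\;\delta_y(\gamma(u)\phi)\ge\delta_y(\eta(u))\;\delta_y\phi .
\]
If $\sigma>0$, then also $\nabla u\cdot\nabla(\gamma(u)\phi)\ge\nabla\eta(u)\cdot\nabla\phi$. Testing the state equation with $\gamma(u)\phi\in\V$ therefore gives
\begin{equation}\label{eq:kato}
\begin{aligned}
(z-\zeta+(I-P)\KK u,\gamma(u)\phi)&=\A_0(u,\gamma(u)\phi)\ge(\eta(u),\LL_0\phi)\\
&\ge-\sup|\gamma|\,\|u\|_\infty\|\LL_0\phi\|_1 .
\end{aligned}
\end{equation}
By mollification, the inequality between the first and last terms holds for every continuous, bounded, and nondecreasing $\gamma$.

It suffices to prove \eqref{eq:entropy} for $\Phi\in C^1(\R)$. Fix a grid cube $Q\subset D$, and let $F_Q$ be the value of $F$ on it. Choose $\phi\in C_0^\infty(Q)$ with $0\le\phi\le1$, $|D^2\phi|\lesssim\ell_3^{-2}$, and $\phi=1$ at the points of $Q$ whose distance to $\partial Q$ exceeds $\ell_3$. Then
\[
\|2\phi-\tau_y\phi-\tau_{-y}\phi\|_1\lesssim|Q|\min\{1,|y|^2\ell_3^{-2}\},
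\]
so that $\|\LL_0\phi\|_1\lesssim\Psi_0(\ell_3)|Q|\lesssim\epsilon^2|Q|$. Take $\gamma(t)=\Phi'(\beta(t)-F_Q)$ in \eqref{eq:kato}. On $Q$, convexity gives $\Phi(z)-\Phi(\zeta)\ge\gamma(u)(z-\zeta)$. Hence
\[
\int_Q(\Phi(\zeta)-\Phi(z))\,\phi\dd x\le C\epsilon^2|Q|+C\int_Q|(I-P)\KK u|\dd x .
\]
Replacing $\phi$ by $1$ changes the left--hand side by at most $C\epsilon^{-2}\theta^2|Q|$. We sum over $Q$ and use \eqref{eq:meanfield} to obtain \eqref{eq:entropy}.

\noindent\framebox{4} \emph{Moving the oscillations into the gap.} Divide each grid cube $Q\subset D$ into $m=\theta^{-n}$ cubes of side $\ell_2$. Let $u_Q^*:(0,1)\to\R$ be the nondecreasing rearrangement of $u_{|Q}$ with respect to the normalized measure on $Q$. Set $\tilde u=u_Q^*((i-\frac12)/m)$ on the $i$th subcube of $Q$, and $\tilde u=0$ outside $D$.

The function $\tilde u$ takes values in $I_u=[\operatorname{ess\,inf}u,\operatorname{ess\,sup}u]\ni0$, and $|a|\le M$ on $I_u$. If $\chi$ has total variation $V$ on $I_u$, then the midpoint rule for $\chi\circ u_Q^*$ gives
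\[
\Bigl|\int_Q(\chi(\tilde u)-\chi(u))\dd x\Bigr|\le V|Q|/m\le V\theta|Q| .
\]
We apply this three times. The choice $\chi(t)=t$ gives $\|P(u-\tilde u)\|_2\lesssim\theta+|\Omega\setminus D|^{1/2}\lesssim\theta^{1/2}$. With \eqref{eq:gap} and \eqref{eq:meanfield}, it follows that
\begin{equation}\label{eq:K}
\|\KK(u-\tilde u)\|_2\lesssim\lambda\theta^{1/2}+\epsilon^2\lesssim\epsilon^2 .
\end{equation}
The choice $\chi(t)=L(x_Q,t)$, where $x_Q$ is the center of $Q$, together with (B), gives
\begin{equation}\label{eq:L}
\int_\Omega L(x,\tilde u)\dd x\le\int_\Omega L(x,u)\dd x+C\theta .
\end{equation}
The choice $\chi(t)=\Phi(\beta(t)-F_Q)$, for which $V\lesssim\epsilon^{-2}$, shows that \eqref{eq:entropy} also holds with $\tilde\zeta=\beta(\tilde u)-F$ in place of $\zeta$.

Let $\Pi_{[\fa,\fb]}$ be the projection of $\R$ onto $[\fa,\fb]$. Define $\tilde z\in\Zad$ by $\tilde z=\Pi_{[\fa,\fb]}(\tilde\zeta)$ in $D$ and $\tilde z=\fa$ in $\Omega\setminus D$. The functions
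\[
\Phi_0(t)=\operatorname{dist}(t,[\fa,\fb]),\qquad\Phi_1(t)=\tfrac\alpha2\Pi_{[\fa,\fb]}(t)^2+M\Phi_0(t)
\]
are convex, since $\alpha\le1$, and have Lipschitz constants $1$ and $M$. They yield
\begin{equation}\label{eq:z}
\|\tilde\zeta-\tilde z\|_{L^1(D)}\lesssim\epsilon^2,\qquad\tfrac\alpha2\|\tilde z\|_2^2\le\tfrac\alpha2\|z\|_2^2+C\epsilon^2 .
\end{equation}
Consider the residual $\mathfrak r=\LL_1\tilde u+a(\tilde u)-\tilde z$ in $\Omega$. It is bounded by $C\epsilon^{-2}$, and in $D$ it equals $(\tilde\zeta-\tilde z)-(I-P)\KK u+\KK(u-\tilde u)$. By \eqref{eq:meanfield}, \eqref{eq:K}, and \eqref{eq:z},
\begin{equation}\label{eq:res}
\|\mathfrak r\|_{L^1(\Omega)}\lesssim\epsilon^2 .
\end{equation}

\noindent\framebox{5} \emph{The state of the new control.} Let $w=\cS\tilde z$ and $v=\rho_{\ell_3}*\tilde u\in C_0^\infty(\Omega)$. Since $\tilde u$ is bounded and constant on cubes of side $\ell_2$, we have $\|v-\tilde u\|_1\lesssim\ell_3/\ell_2=\theta$. By \eqref{eq:two} for $\LL_0$, we have $\A_0(v,v)\lesssim\Psi_0(\ell_3)\lesssim\epsilon^2$. The function $g=\LL_1w+a(w)-\tilde z$ is bounded by $C\epsilon^{-2}$, and the equation for $w$ gives
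\[
(g,w-v)=-\A_0(w,w-v)\le\tfrac14\A_0(v,v).
\]
Hence $(g,w-\tilde u)\le C(\epsilon^2+\epsilon^{-2}\theta)\le C\epsilon^2$. The Poincar\'e inequality for $\A_1$, the monotonicity of $a$, and \eqref{eq:res} now yield
\[
\|w-\tilde u\|_2^2\lesssim\A_1(w-\tilde u,w-\tilde u)\le(g-\mathfrak r,w-\tilde u)\lesssim\epsilon^2 .
\]
With \eqref{eq:L} and \eqref{eq:z}, this shows that $j(\tilde z)\le j(z)+C\epsilon$. Finally, let $z_H=\Pi_H\tilde z$. By \eqref{eq:proj}, $\|\tilde z-z_H\|_2^2\lesssim\omega_2(\tilde z,H)^2\lesssim H/\ell_2\le\theta$. Thus $j(z_H)\le j(\tilde z)+C\theta^{1/2}\le j(z)+C\epsilon$.
\end{proof}

\subsection{Regularity estimates}
In this subsection we assume (C). For $z\in\Zad$ and $u=\cS z$, the adjoint state $p\in\V$ is the solution of
\begin{equation}\label{eq:adj}
\A(p,v)+(a'(u)p,v)=(L_u(\cdot,u),v)\quad\forall v\in\V .
\end{equation}

\begin{lemma}[adjoint state]\label{lem:adj}
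Assume {\rm(C)}. Then $\|p\|_\infty\lesssim1$ and, for $|y|\le1$,
\begin{equation}\label{eq:adjreg}
\|\delta_yp\|_2^2\lesssim\|\delta_yp\|_\A^2\lesssim|y|+\|\delta_yu\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $R=G_\Omega|L_u(\cdot,u)|$. Since $a'\ge0$, the test functions $(\pm p-R)_+$ show that $|p|\le R\lesssim1$. Hence $p$ solves \eqref{eq:weak} with zero nonlinearity and the bounded forcing term $g=L_u(\cdot,u)-a'(u)p$. In $\Omega\cap(\Omega+y)$ we have $|\delta_yg+a'(u)\delta_yp|\lesssim|y|+|\delta_yu|$. The rest of $\R^n$ contributes $O(|y|)$ to $(\delta_yg,\delta_yp)$. Thus \eqref{eq:transl} and $a'\ge0$ give $\|\delta_yp\|_\A^2\lesssim|y|+\|\delta_yu\|_2\|\delta_yp\|_2$, and \eqref{eq:poincare} finishes the proof.
\end{proof}

We say that $\bar z\in\Zad$ has \emph{quadratic growth}, with constants $\kappa>0$ and $\varrho\in(0,\infty]$, if
\begin{equation}\label{eq:growth}
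j(z)\ge j(\bar z)+\tfrac\kappa2\|z-\bar z\|_2^2\qquad\forall z\in\Zad:\ \|z-\bar z\|_2\le\varrho .
\end{equation}
For $\LL=(-\Delta)^s$ and $\alpha>0$, this is the conclusion of the second order sufficient conditions in \cite{O1} and \cite[Theorem 4.1]{O2}. If $a$ is linear, $L$ is convex in $u$, and $\alpha>0$, then the minimizer satisfies \eqref{eq:growth} for every $\LL$, with $\kappa=\alpha$ and $\varrho=\infty$.

In \cite{O1}, the regularity of $\bar z$ is obtained by a bootstrap argument with about $1/s$ steps. No such argument is available when $\LL$ does not smooth. We use optimality instead.

\begin{theorem}[regularity from optimality]\label{thm:reg}
Assume {\rm(C)} and \eqref{eq:growth}. Then
\begin{equation}\label{eq:reg}
\omega_2(\bar z,r)^2\lesssim r\quad\forall r>0,\qquad j(\Pi_H\bar z)-j(\bar z)\le CH,
\end{equation}
with constants that also depend on $\kappa$ and $\varrho$.
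\end{theorem}
\begin{proof}
Let $\bar u=\cS\bar z$. Define $z_y\in\Zad$ by $z_y=\tau_y\bar z$ in $\Omega\cap(\Omega+y)$ and $z_y=\bar z$ in the rest of $\Omega$. Then $\|z_y-\tau_y\bar z\|_1\lesssim|y|$. Theorem~\ref{thm:pert}, with $U_1=\Omega$ and $U_2=\Omega+y$, gives $\|\cS z_y-\tau_y\bar u\|_1\lesssim|y|$. By (B) and a change of variables,
\[
j(z_y)\le j(\bar z)+C_1|y| .
\]
The function $t\mapsto\|z_{ty}-\bar z\|_2$ is continuous on $[0,1]$ and vanishes at zero. If $C_1|y|<\kappa\varrho^2/2$, then \eqref{eq:growth} prevents it from reaching $\varrho$, and so $\|z_y-\bar z\|_2^2\le2C_1|y|/\kappa$. This proves $\|\delta_y\bar z\|_2^2\lesssim|y|$ for such $y$. For all other $y$ it suffices that $\bar z$ is bounded.

Let $\bar p$ be the adjoint state of $\bar z$. By \eqref{eq:transl}, \eqref{eq:poincare}, and \eqref{eq:adjreg}, we have $\omega_2(\bar p,H)^2\lesssim H$. Put $\hat z=\Pi_H\bar z$ and $e=\cS\hat z-\bar u$. Then $\|e\|_2^2\lesssim\|\hat z-\bar z\|_2^2\lesssim H$ and $\|\hat z\|_2\le\|\bar z\|_2$. Taylor expansions of $L$ and $a$, together with \eqref{eq:adj}, give
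\[
j(\hat z)-j(\bar z)\le(L_u(\cdot,\bar u),e)+CH\le(\bar p,\hat z-\bar z)+CH=(\bar p-\Pi_H\bar p,\hat z-\bar z)+CH .
\]
By \eqref{eq:proj}, the right--hand side is at most $CH$.
\end{proof}

\section{Finite element approximation of nonlocal semilinear PDEs}\label{sec:fem}
In this section, $u$ solves \eqref{eq:weak} on $\Omega$ with $\|f\|_\infty\le M$.

\subsection{The discrete problem}
The Galerkin approximation of $u$ is
\begin{equation}\label{eq:disc}
u_h\in\V_h:\qquad\A(u_h,v_h)+(a(u_h),v_h)=(f,v_h)\quad\forall v_h\in\V_h .
\end{equation}
With $W(t)=\int_0^ta$, it is the unique minimizer over $\V_h$ of
\[
\mathcal I(v):=\tfrac12\|v\|_\A^2+\int_\Omega W(v)\dd x-(f,v).
\]
By monotonicity, $u_h$ is a Lipschitz function of $f\in L^2(\Omega)$, and $\|u_h\|_\A\lesssim\|f\|_2$.

\subsection{Regularity and approximation}
We use the seminorms
\[
|v|_h^2:=\int_{\R^n}m_h\,\psi\,|\hat v|^2\dd\xi,\qquad[f]_h^2:=\int_{\R^n}m_h\,\psi^{-1}|\hat f|^2\dd\xi .
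\]
The mean of $2(1-\cos\xi\cdot y)$ over $y\in B_h$ is comparable to $m_h(\xi)$. Hence $|v|_h^2$ is comparable to the mean of $\|\delta_yv\|_\A^2$ over $B_h$. Averaging the second estimate in \eqref{eq:transl} gives $|u|_h^2\lesssim h+[f]_h|u|_h$, that is,
\begin{equation}\label{eq:uh}
|u|_h^2\lesssim h+[f]_h^2 .
\end{equation}
By \eqref{eq:symbol} with $r=1$ and $r=h$, we have $m_h/\psi\lesssim h^2+m_h$ and $m_h/\psi\lesssim1/\Psi(h)$. Therefore,
\begin{equation}\label{eq:fh}
[f]_h^2\lesssim h^2\|f\|_2^2+\omega_2(f,h)^2,\qquad[f]_h^2\lesssim\Psi(h)^{-1}\|f\|_2^2 .
\end{equation}

\begin{lemma}[approximation within the range]\label{lem:int}
There is $v_h\in\V_h$ such that $\|v_h\|_\infty\lesssim1$, $\|a(v_h)\|_\infty\le M$, and
\begin{equation}\label{eq:int}
\|u-v_h\|_\A^2\lesssim h+|u|_h^2,\qquad\|u-v_h\|_1\lesssim h+\omega_1(u,h).
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ solve \eqref{eq:weak} on $\Omega_{3h}$, with the restriction of $f$ as forcing term. By Theorem~\ref{thm:pert}, $\|u-w\|_1+\|u-w\|_\A^2\lesssim h$. It thus suffices to prove \eqref{eq:int} with $w$ in place of $u$. Set $w_1=\rho_h*w$ and $w_2=\rho_h*w_1\in C_0^\infty(\Omega)$, and let $v_h$ be the Lagrange interpolant of $w_2$. The values of $v_h$ are averages of values of $w$. The two pointwise bounds therefore follow from Proposition~\ref{pro:wp} and the monotonicity of $a$.

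The Fourier multiplier of $w\mapsto w-w_2$ is bounded by $Cm_h^{1/2}$, so $\|w-w_2\|_\A\lesssim|w|_h$. Also, $\|w-w_2\|_1\le2\omega_1(w,h)$. For $x\in T\in\T_h$, shape regularity gives
\[
|w_2-v_h|(x)+h|\nabla(w_2-v_h)|(x)\lesssim h^2\max_T|D^2w_2|\lesssim h^{2-n}\int_{x+B_{2h}}|D^2w_1| .
\]
By Young's inequality, $\|w_2-v_h\|_q+h\|\nabla(w_2-v_h)\|_q\lesssim h^2\|D^2w_1\|_q$ for $q=1,2$. Since $D^2\rho_h$ has mean zero, $h^2\|D^2w_1\|_1\lesssim\omega_1(w,h)$. The multiplier of $w\mapsto h^2D^2w_1$ is bounded by $Cm_h$. Hence \eqref{eq:two} and \eqref{eq:symbol} give
\[
\|w_2-v_h\|_\A^2\lesssim\Psi(h)\int_{\R^n}m_h^2|\hat w|^2\dd\xi\lesssim|w|_h^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Error estimates}
The next bound does not involve any modulus of continuity or growth rate of $a$.

\begin{theorem}[error estimate independent of $\LL$ and $a$]\label{thm:fem}
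Assume {\rm(K)} and {\rm(A)}, and let $\|f\|_\infty\le M$. Then
\begin{equation}\label{eq:fem}
\|u-u_h\|_\A^2\lesssim\min\bigl\{h+\omega_1(f,h),\ \Psi(h)^{-1/2}\bigr\}.
\end{equation}
In particular, if $f\in BV(\R^n)$, then $\|u-u_h\|_\A\lesssim(1+|Df|(\R^n))^{1/2}h^{1/2}$.
\end{theorem}
\begin{proof}
For $v\in\V_h$, the equation for $u$ gives
\[
\mathcal I(v)-\mathcal I(u)=\tfrac12\|v-u\|_\A^2+\int_\Omega\bigl(W(v)-W(u)-a(u)(v-u)\bigr)\dd x .
\]
The integrand lies between $0$ and $(a(v)-a(u))(v-u)$. Take $v_h$ from Lemma~\ref{lem:int}. Since $\mathcal I(u_h)\le\mathcal I(v_h)$ and $|a(v_h)-a(u)|\le2M$, the bounds \eqref{eq:int} and \eqref{eq:uh} yield
\[
\|u-u_h\|_\A^2\le\|u-v_h\|_\A^2+4M\|u-v_h\|_1\lesssim h+[f]_h^2+\omega_1(u,h).
\]
The first bound in \eqref{eq:fem} follows from \eqref{eq:transl}, \eqref{eq:fh}, and $\omega_2(f,h)^2\le2M\omega_1(f,h)$. For the second, use \eqref{eq:fh}, the estimate $\omega_1(u,h)\lesssim\omega_2(u,h)\lesssim\Psi(h)^{-1/2}$ from \eqref{eq:two}, and $\Lambda^{-1}\le\Psi(h)\le\Lambda h^{-2}$.
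\end{proof}

\begin{remark}[optimality]\label{rem:id}\rm
Let $\sigma=0$ and let $\nu$ have unit mass and be supported in $\{|y|>1+\operatorname{diam}\Omega\}$. Then $\LL$ acts on $\Omega$ as the identity. For $a=0$ and $f=\one_\Omega$ we have $u=\one_\Omega$. On quasi--uniform meshes, the elements with a face on $\partial\Omega$ contribute at least $ch$ to $\|u-u_h\|_\A^2$. The exponent $1/2$ is thus the best uniform one.
\end{remark}

\section{Finite element approximation of the cost functional}\label{sec:femcost}
For $z\in\Zad$, let $\cS_hz$ solve \eqref{eq:disc} with $f=z$, and set $j_h(z):=J(\cS_hz,z)$. By (B), $|j(z)-j_h(z)|\lesssim\|\cS z-\cS_hz\|_2$. Theorem~\ref{thm:fem} and \eqref{eq:inverse} thus give
\begin{equation}\label{eq:jjh}
|j(z)-j_h(z)|\lesssim\min\bigl\{(h/H)^{1/2},\ \Psi(h)^{-1/4}\bigr\}\qquad\forall z\in\ZadH .
\end{equation}
For smooth data, the adjoint state doubles the order. No pointwise bound on $\cS_hz$ is needed for this.

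\begin{theorem}[error in the cost]\label{thm:cost}
Assume {\rm(C)}. For every $z\in\Zad$,
\begin{equation}\label{eq:costerr}
\|\cS z-\cS_hz\|_\A^2+|j(z)-j_h(z)|\lesssim h+[z]_h^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $u=\cS z$, $u_h=\cS_hz$, $e=u_h-u$, and $E^2=h+[z]_h^2$. Take $v_h$ from Lemma~\ref{lem:int}, and let $C_0\lesssim1$ bound $|u|$ and $|v_h|$. Galerkin orthogonality and the Lipschitz continuity of $a$ on $[-C_0,C_0]$ give
\begin{multline*}
\|u_h-v_h\|_\A^2+(a(u_h)-a(v_h),u_h-v_h)\\
=\A(u-v_h,u_h-v_h)+(a(u)-a(v_h),u_h-v_h)\lesssim E\,\|u_h-v_h\|_\A .
\end{multline*}
Hence $\|e\|_\A\lesssim E$, and the nonnegative function $b=(a(u_h)-a(v_h))(u_h-v_h)$ satisfies $\|b\|_1\lesssim E^2$.

Consider the remainder $\mathfrak r=a(u_h)-a(u)-a'(u)e$. Where $|u_h|\le C_0+1$, we have $|\mathfrak r|\lesssim e^2$. Elsewhere $|e|\ge1$ and $|u_h-v_h|\ge1$, so $|\mathfrak r|\le|a(u_h)-a(v_h)|+C(1+|e|)\le b+Ce^2$. Thus $\|\mathfrak r\|_1\lesssim E^2$.

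Let $p$ solve \eqref{eq:adj}. Averaging \eqref{eq:adjreg} over $B_h$ and using \eqref{eq:poincare} gives $|p|_h^2\lesssim h+|u|_h^2\lesssim E^2$. Since $p$ solves \eqref{eq:weak} with zero nonlinearity and a bounded forcing term, Lemma~\ref{lem:int} provides $q_h\in\V_h$ with $\|q_h\|_\infty\lesssim1$ and $\|p-q_h\|_\A\lesssim E$. Galerkin orthogonality reads $\A(e,q_h)+(a'(u)e+\mathfrak r,q_h)=0$. Therefore,
\[
(L_u(\cdot,u),e)=\A(e,p-q_h)+(a'(u)e,p-q_h)-(\mathfrak r,q_h),
\]
and each term on the right is $O(E^2)$. By (C), $j_h(z)-j(z)$ differs from the left--hand side by $O(\|e\|_2^2)$.
\end{proof}

\section{Finite element approximation for the optimal control problem}\label{sec:femocp}

\subsection{The discrete optimal control problem}
The fully discrete problem is
\begin{equation}\label{eq:minh}
\min\{j_h(z_H):z_H\in\ZadH\}.
\end{equation}
It has a solution, because $j_h$ is continuous and $\ZadH$ is compact. For $\LL=(-\Delta)^s$ and $\T_H=\T_h$, it is the scheme of \cite{O1}.

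\subsection{Convergence of discretizations}
We can now prove the main result.

\begin{theorem}[uniform convergence]\label{thm:main}
Assume {\rm(K)}, {\rm(A)}, and {\rm(B)}, and let $\alpha\in[0,1]$ and $h\le H\le\frac12$. Every global solution $\bar z_h$ of \eqref{eq:minh} satisfies
\begin{multline}\label{eq:main}
|j_h(\bar z_h)-\mathfrak j|+|j(\bar z_h)-\mathfrak j|\\
\le C\min\bigl\{|\log H|^{-1/5},\Psi(H)^{-1/2}\bigr\}+C\min\bigl\{(h/H)^{1/2},\Psi(h)^{-1/4}\bigr\}.
\end{multline}
The constant $C$ depends only on $n$, $\Omega$, $\Lambda$, $\fa$, $\fb$, and the regularity constants of the meshes.
\end{theorem}
\begin{proof}
Let $\varepsilon_1$ be the error term in \eqref{eq:approx}, and let $\varepsilon_2$ be the maximum of $|j-j_h|$ on $\ZadH$. Then
\[
\mathfrak j\le j(\bar z_h)\le j_h(\bar z_h)+\varepsilon_2\le\min_{\ZadH}j+2\varepsilon_2\le\mathfrak j+\varepsilon_1+2\varepsilon_2 .
\]
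It remains to bound $\varepsilon_2$ by \eqref{eq:jjh}.
\end{proof}

Thus one pair of meshes solves all problems of the class to a prescribed accuracy. Moreover, the scheme on one mesh converges, uniformly in $a$ and $\alpha$, for each operator whose function $\Psi$ is unbounded.

\begin{corollary}[asymptotic compatibility]\label{cor:AC}
Fix $L$. Let $(\LL_k,a_k,\alpha_k)$ and $(\LL,a,\alpha)$ satisfy the assumptions of Theorem~{\rm\ref{thm:main}} with the same $\Lambda$. Suppose that $\A_k(v,w)\to\A(v,w)$ for all $v,w\in H_0^1(\Omega)$, that $a_k\to a$ pointwise, and that $\alpha_k\to\alpha$. Then the optimal values satisfy $\mathfrak j_k\to\mathfrak j$. If $H_k\to0$ and $h_k/H_k\to0$, then the discrete optimal value of the $k$th problem on these meshes also tends to $\mathfrak j$.
\end{corollary}
\begin{proof}
Fix a pair of meshes. The stiffness matrices converge, and $a_k\to a$ locally uniformly by monotonicity. The discrete states are bounded in the finite--dimensional space $\V_h$. By uniqueness for \eqref{eq:disc}, they converge along every convergent sequence of controls. Hence the discrete costs converge uniformly on $\ZadH$, and so do their minima. Theorem~\ref{thm:main} then gives $\limsup_k|\mathfrak j_k-\mathfrak j|\lesssim|\log H|^{-1/5}+(h/H)^{1/2}$. The right--hand side can be made arbitrarily small. The last assertion follows from \eqref{eq:main}.
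\end{proof}

\begin{remark}[singular limits]\rm
The corollary covers vanishing horizons, the limit $s\uparrow1$, and the limit $s\downarrow0$. In the last case $\A$ is the form of Remark~\ref{rem:id}, and the optimal values for $(-\Delta)^s$ tend to
\[
\int_\Omega\min_{\fa\le t\le\fb}\Bigl(L\bigl(x,(\mathrm{id}+a)^{-1}(t)\bigr)+\tfrac\alpha2t^2\Bigr)\dd x .
\]
\end{remark}

\subsection{Error estimates}
Quadratic growth turns the logarithmic rate into an algebraic one, and a fixed ratio $H/h$ then suffices.

\begin{theorem}[error estimates independent of $\LL$]\label{thm:rate}
Assume {\rm(K)} and {\rm(A)--(C)}, let $\bar z$ satisfy \eqref{eq:growth}, and let $\bar u=\cS\bar z$. There are constants $K_\star$, $H_\star$, and $C$ with the following property. Suppose that
\begin{equation}\label{eq:resol}
h\le H\le H_\star,\qquad\max\{H/h,\ \Psi(h)\}\ge K_\star .
\end{equation}
Then every minimizer $\bar z_h$ of $j_h$ over the nonempty set $\{z\in\ZadH:\|z-\bar z\|_2\le\varrho\}$ is a local solution of \eqref{eq:minh}, and
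\begin{equation}\label{eq:rate}
\|\bar z-\bar z_h\|_2+\|\bar u-\cS_h\bar z_h\|_\A\le CH^{1/2},\qquad|j(\bar z)-j_h(\bar z_h)|\le CH .
\end{equation}
The three constants depend on $\kappa$, $\varrho$, and the quantities listed in section~{\rm\ref{sec:not}}, but not otherwise on $\LL$.
\end{theorem}
\begin{proof}
Let $\hat z=\Pi_H\bar z$. By Theorem~\ref{thm:reg}, $\|\hat z-\bar z\|_2^2\lesssim H$. So $\hat z$ belongs to the set in the statement if $H_\star$ is small. Moreover, $\omega_2(\hat z,3H)\le\omega_2(\bar z,3H)+2\|\hat z-\bar z\|_2\lesssim H^{1/2}$. Hence \eqref{eq:inverse} and \eqref{eq:fh} give $[\hat z]_h^2\lesssim h$.

For $z\in\ZadH$, the same two estimates and $\|z-\hat z\|_2\le\|z-\bar z\|_2$ give
\[
[z-\hat z]_h^2\lesssim h+\min\{h/H,\Psi(h)^{-1}\}\|z-\bar z\|_2^2 .
\]
By Theorem~\ref{thm:cost} and \eqref{eq:resol},
\begin{equation}\label{eq:key}
\|\cS z-\cS_hz\|_\A^2+|j(z)-j_h(z)|\le C_1\bigl(h+K_\star^{-1}\|z-\bar z\|_2^2\bigr)\qquad\forall z\in\ZadH,
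\end{equation}
where $C_1$ does not depend on $K_\star$. Choose $K_\star=\max\{1,4C_1/\kappa\}$. Since $j_h(\bar z_h)\le j_h(\hat z)$, the bounds \eqref{eq:growth}, \eqref{eq:key}, and \eqref{eq:reg} give
\begin{align*}
\tfrac\kappa2\|\bar z_h-\bar z\|_2^2&\le j(\bar z_h)-j(\bar z)\\
&\le|j(\bar z_h)-j_h(\bar z_h)|+|j_h(\hat z)-j(\hat z)|+j(\hat z)-j(\bar z)\\
&\le CH+\tfrac\kappa4\|\bar z_h-\bar z\|_2^2 .
\end{align*}
Thus $\|\bar z_h-\bar z\|_2^2\lesssim H$ and $0\le j(\bar z_h)-j(\bar z)\lesssim H$. The other estimates in \eqref{eq:rate} follow from \eqref{eq:key} and \eqref{eq:stab}. After decreasing $H_\star$, we have $\|\bar z_h-\bar z\|_2<\varrho$, so $\bar z_h$ is a local solution.
\end{proof}

\begin{remark}[the fractional Laplacian]\rm
For $\LL=(-\Delta)^s$ and $H=h\le H_\star$, condition \eqref{eq:resol} holds when $h\le e^{-C/s}$. Theorem~\ref{thm:ratio} shows that this form of the threshold is sharp. The state estimate in \eqref{eq:rate} has the order of the one in \cite{O1}, without the loss $h^{-\epsilon}$, and it holds for all $s$ and $n\ge2$. For a fixed $s$, and under their hypotheses, \cite{O1,O2} can give a higher order for the control. Theorem~\ref{thm:rate} does not recover that order.
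\end{remark}

\section{Counterexamples}\label{sec:ex}
In this section $\Omega=(0,1)^n$ and $a=0$. The \emph{standard mesh of side $\ell$} is obtained from the uniform grid of side $\ell$ by the Kuhn subdivision of each cube into $n!$ simplices.

\subsection{Failure of a fixed mesh ratio}
The Gibbs phenomenon lets discrete states reach values that no continuous state attains. The case $K=1$ below is the scheme on one mesh.

\begin{theorem}[no fixed ratio suffices]\label{thm:ratio}
Let $K\in\mathbb N$ and $[\fa,\fb]=[-1,1]$. Let $\T_h$ and $\T_H$ be the standard meshes of sides $\ell$ and $K\ell$, with $1/\ell\in4K\mathbb N$. There are $\alpha\in(0,1]$, a smooth $L$ satisfying {\rm(B)} and {\rm(C)}, and $c,r_0>0$, all depending only on $n$ and $K$, with the following property. Let $h\le c$, and suppose that either
\begin{enumerate}[label={\rm(\alph*)}]
\item $\LL=(-\Delta)^s$ and $h\ge e^{-c/s}$, or
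\item $\sigma=0$ and $\nu(\mathrm dy)=|B_{r_0}|^{-1}\one_{B_{r_0}}(y)\dd y$.
\end{enumerate}
Then $j(z)=\frac\alpha2\|z\|_2^2$ on $\Zad$, so that $\bar z=0$ and $\mathfrak j=0$. However, every global solution of \eqref{eq:minh} satisfies $j_h(\bar z_h)\le-\alpha/4$ and $\|\bar z_h\|_2\ge c$.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $K$. Let $Z(t)=\operatorname{sign}\sin(\pi t/2K)$. Let $V$ be its $L^2$-projection, over one period, onto the continuous $4K$-periodic piecewise linear functions with integer knots. Then $V(t+2K)=-V(t)$. We claim that $\max V>1$. Otherwise $|V|\le1$. Testing with the hat function centered at $2K-1$ would then give $V(2K)=1$, and testing with the one centered at $2K+1$ would give $V(2K)=-1$.

Write $\max V=1+2b$. Choose $\chi\in C_0^\infty((1+b,\infty))$ with $0\le\chi\le1$, $|\chi'|\le1$, and $\chi(1+2b)>0$. Set
\[
L(x,t)=-\chi(t),\qquad\alpha=\frac1{4K}\int_0^{4K}\chi(V(t))\dd t .
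\]

We first show that $|\cS z|\le w_\Omega\le1+b$, which gives the formula for $j$. In case (a), comparison with the explicit solution on a ball of radius $\sqrt n$ (see \cite[section 8]{O1}) gives
\[
w_\Omega\le\frac{n^s\,\Gamma(n/2)}{4^s\,\Gamma(n/2+s)\Gamma(1+s)} .
\]
This bound tends to $1$ as $s\downarrow0$, and $s\le c/|\log c|$. In case (b), $w_\Omega=(1-|B_{r_0}|^{-1})^{-1}\le1+b$ in $\Omega$ for large $r_0$.

Now let $z(x)=Z(x_1/\ell)$ and $v(x)=V(x_1/\ell)$ in $\Omega$. Then $z\in\ZadH$. Integrating a nodal basis function of $\V_h$ with respect to $x_2,\dots,x_n$ gives a multiple of a one--dimensional hat function, because its translates along the grid in these directions add up to that hat function. Therefore $(z,\phi)=(v,\phi)$ for all $\phi\in\V_h$.

Let $v_h\in\V_h$ agree with $v$ at the interior nodes. Then $\|v-v_h\|_2\lesssim h^{1/2}$ and $\|v_h\|_2+h\|\nabla v_h\|_2\lesssim1$. For $\phi\in\V_h$ we have $\A(\cS_hz-v_h,\phi)=(v-\LL v_h,\phi)$. Thus
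\[
\|\cS_hz-v\|_2\lesssim h^{1/2}+\|\LL v_h-v_h\|_{L^2(\Omega)} .
\]
In case (b), the last norm equals $|B_{r_0}|^{-1}|\int v_h|\lesssim h^{1/2}$, because $\int v=0$. In case (a), we may assume that $s\le\frac14$ and $s|\log h|\le c\le1$. Then
\[
\bigl||\xi|^{2s}-1\bigr|\le2s\bigl|\log|\xi|\bigr|\max\{1,|\xi|^{2s}\}\lesssim
\begin{cases}
s\,|\log|\xi||,&|\xi|\le1,\\
s\,|\log h|\,(1+h|\xi|),&|\xi|>1 .
\end{cases}
\]
Since $|\hat v_h|\lesssim1$, Plancherel's identity gives $\|\LL v_h-v_h\|_2\lesssim s|\log h|\le c$.

In both cases, $j_h(z)\le\frac\alpha2-\int_\Omega\chi(v)\dd x+Cc^{1/2}=-\frac\alpha2+Cc^{1/2}\le-\frac\alpha4$ for small $c$. Finally, $\chi(t)\le|t|$ implies $\frac\alpha4\le\|\cS_h\bar z_h\|_1\lesssim\|\bar z_h\|_2$.
\end{proof}

\subsection{Necessity of the logarithm}
The next result concerns the exact cost $j$. It therefore applies to every method that produces controls in $\ZadH$.

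\begin{theorem}[no uniform algebraic rate]\label{thm:log}
Let $[\fa,\fb]=[0,1]$ and $\alpha=0$, and let $\T_H$ be the standard mesh of side $2^{-N}$. For every sufficiently large $N$, there are $\LL$ and $L$ satisfying {\rm(K)} and {\rm(B)} such that
\[
\min_{\ZadH}j-\mathfrak j\ge c\,|\log H|^{-2},
\]
where $c>0$ depends only on $n$.
\end{theorem}
\begin{proof}
Let $r_k=\sqrt n\,2^{-k}$ and
\[
\mu=\frac1{5N}\sum_{k=1}^N\frac{\one_{B_{r_k}}}{|B_{r_k}|}.
\]
Take $\sigma=0$, and let $\nu$ be the sum of $\mu(y)\dd y$ and a rotation--invariant measure of mass $\frac45$ supported in $\{|y|>\sqrt n\}$. Then $\frac45\le\Psi(1)\le1$, and the state equation reads $u=z+\mu*u$ in $\Omega$. Since $\int\mu=\frac15$, every $z\in\Zad$ satisfies
\begin{equation}\label{eq:ex}
0\le u\le\tfrac54\|z\|_\infty,\qquad z+\mu*z\le u\le z+\tfrac14\quad\text{in }\Omega .
\end{equation}

Let $b=2^{-n-1}/n!$. Fix a dyadic cube $Q_0\subset\Omega$ with $|Q_0|\le b$, and a Lipschitz function $0\le\chi\le1$ that is supported in $Q_0$ and equals $1$ on a cube $Q_1$. With $g(t)=\min\{1,(t-1)_+\}$ and $t_N=b/(40N|B_{\sqrt n}|)$, set
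\[
L(x,t)=t_N\bigl(g(t/t_N)-2\chi(x)g(2t)\bigr).
\]
This function satisfies (B) for large $N$.

\noindent\framebox{1} We show that $j\ge0$ on $\ZadH$. Let $z\in\ZadH$ and $E=Q_0\cap\{z>\frac14\}$. For large $N$, the set $E$ is a union of elements of $\T_H$. By \eqref{eq:ex}, $\chi g(2u)$ vanishes outside $E$. Hence
\begin{equation}\label{eq:ex2}
j(z)\ge t_N\bigl(|\{u\ge2t_N\}|-2|E|\bigr).
\end{equation}
Consider the maximal dyadic cubes $Q\subset\Omega$ of side at least $2^{-N}$ with $|E\cap Q|>b|Q|$. They cover $E$, because $b<1/n!$. None of them is $\Omega$, because $|E|\le b$. By maximality, $|E\cap Q|\le2^nb|Q|\le|Q|/2$. Their total measure is therefore at least $2|E|$. If such a cube $Q$ has side $2^{-k}$ and $x\in Q$, then $Q\subset x+B_{r_k}$, and
\[
u(x)\ge(\mu*z)(x)\ge\frac1{5N}\,\frac{b|Q|}{4|B_{r_k}|}=2t_N .
\]
By \eqref{eq:ex2}, $j(z)\ge0$.

\noindent\framebox{2} We show that $\mathfrak j\le-t_N^2|Q_1|$. Choose sets $E_i\subset Q_1$, for instance unions of thin slabs, such that $z_i=\one_{E_i}\rightharpoonup t_N\one_{Q_1}$ in $L^2(\Omega)$. The states $u_i$ converge weakly to $u=\cS(t_N\one_{Q_1})$, and $\mu*u\le t_N/4$ by \eqref{eq:ex}. The functions $\mu*u_i$ are equicontinuous, so they converge uniformly to $\mu*u$. For large $i$ we thus have $u_i\le t_N$ in $\Omega\setminus E_i$ and $u_i\ge1$ in $E_i$. Hence $j(z_i)=-t_N|E_i|\to-t_N^2|Q_1|$. Since $t_N\simeq|\log H|^{-1}$, the theorem follows.
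\end{proof}

\begin{remark}[rotation invariance]\label{rem:iso}\rm
Theorems~\ref{thm:approx} and~\ref{thm:main} fail for kernels that are only symmetric. In the proof above, choose a vector $\mathbf e$ with $Q_0+\mathbf e\subset\Omega\setminus Q_0$, and take
\[
\mu=\frac{\one_{\mathbf e+B_{r_N}}+\one_{-\mathbf e+B_{r_N}}}{10|B_{r_N}|},\qquad t_N=\frac1{80\,n!\,|B_{\sqrt n}|}.
\]
Every element of $\T_H$ has diameter $r_N$ and volume $2^{-nN}/n!$. Hence $u\ge2t_N$ on $E\cup(E+\mathbf e)$, and \eqref{eq:ex2} again gives $j\ge0$ on $\ZadH$. Step 2 is unchanged. After multiplying $L$ by a fixed constant to ensure (B), we obtain a positive gap that does not depend on $H$.
\end{remark}

\begin{remark}[the exponent]\rm
On the cube, Theorems~\ref{thm:approx} and~\ref{thm:log} place the worst--case loss due to piecewise constant controls between $c|\log H|^{-2}$ and $C|\log H|^{-1/5}$. We have not determined the exact power of the logarithm.
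\end{remark}

\end{document}
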